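# Linear Expected Time for the Integer Hitchcock Transportation Problem when $n\ge k^{1+\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tokuyama and Nakano solved the Hitchcock transportation problem with $n$ supply points and $k$ demand points in $O(k^2n\log^2 n)$ time. With randomization and bounded supply ratios they reached $O(nk)$ time for $n$ larger than about $k^7$, and later for $n\ge k^{4+\varepsilon}$. We show that, if the supplies, demands and costs are polynomially bounded integers, a Las Vegas algorithm solves the problem exactly in $O(nk+k^{2+\varepsilon})$ expected time, for every fixed $\varepsilon>0$. This is linear in the input size for all $n\ge k^{1+\varepsilon}$. If only $m$ of the $nk$ routes are admissible, the bound becomes $O(m+k^{2+\varepsilon})$. Integer costs of $L$ machine words multiply the time by $L$. The algorithm is not strongly polynomial.

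## 1 Introduction

Suppose that a retailer has to distribute $n$ orders among $k$ warehouses. Order $j$ consists of $\omega_j>0$ units and may be served by the warehouses in a set $A_j$. Warehouse $i$ is to handle $\lambda_i$ units, and it handles a unit of order $j$ at cost $\alpha_{ij}$. Finding the cheapest distribution is the Hitchcock transportation problem:

$$\text{Minimize}\quad \alpha(y)=\sum_{j=1}^n\sum_{i\in A_j}\alpha_{ij}y_{ij}\tag{1}$$

subject to

$$\sum_{j:\,i\in A_j}y_{ij}=\lambda_i\quad(1\le i\le k),\qquad \sum_{i\in A_j}y_{ij}=\omega_j\quad(1\le j\le n),\qquad y\ge0.\tag{2}$$

We assume $\sum_i\lambda_i=\sum_j\omega_j=W$. We call $j$ a *point*, and a pair $(i,j)$ with $i\in A_j$ an *edge*. There are $m$ edges. In the standard form of the problem, $m=nk$.

Orlin's minimum-cost flow algorithm [11] needs more than quadratic time in $n$, even for small $k$. Tokuyama and Nakano [14] gave an $O(k^2n\log^2n)$ algorithm, and Brenner [4] gave an $O(nk^2(\log n+k\log k))$ algorithm. The paper [14] also contains a randomized algorithm that takes $O(nk)$ time if $n>ck^7\log^7(ck)$, where $c$ is the ratio of the largest supply to the smallest. For $c=n^{O(1)}$, the later versions [15] weaken this condition to $n>k^5\log^3k$ and then to $n\ge k^{4+\varepsilon}$.

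For polynomially bounded integer data, general minimum-cost flow algorithms now come close to linear time. Chen et al. [7] obtained $m^{1+o(1)}$ time, which was made deterministic in [2]. A recent preprint of Wice [16] gives $m\log^{O(1)}m$ expected time. None of these bounds is linear.

We prove that such instances can be solved in $O(m+k^{2+\varepsilon})$ expected time (Theorem 4). For the standard form, this lowers the exponent in the condition for linear time from $4+\varepsilon$ to $1+\varepsilon$. Since one may assume $n\ge k$, it covers every polynomial imbalance between the two sides. Theorem 10 extends the result to long integer costs, still in time linear in the length of the input. The algorithms of [4, 11, 14, 15] accept real costs, whereas ours needs integers. Its constant factor is very large.

The algorithm has a constant number of phases. A phase makes a constant number of passes over the edges and reduces the error by a polynomial factor. All other work is done on polynomially smaller networks. A random sample of the points gives approximate prices, and under these prices most points need only one alternative to their present position. The difficulty is that a few unknown points may be responsible for most of the error. We find them during the flow computation by watching $O(k^2)$ *guard* edges.

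Several ingredients are borrowed. Splitters, priority queues for pairs of demand points, and the sampling of points come from [14]. Enlarging a sample by the constraints it handles badly goes back to Clarkson [8]. Sampling only the deviation from a reference solution is a standard way to reduce variance [9], also used in [16]. Our perturbation is a discrete form of the exponential shifts of Miller, Peng and Xu [10]. Section 4 adapts the incremental interior point method of [3, 6], and [6] already uses large flow values to trigger changes of the graph.

## 2 Geometric interpretation

Let $S$ be the set of points and $k_j=|A_j|$. For $B\subseteq S$, let $\|B\|=\sum_{j\in B}k_j$. An *assignment* $x$ is a feasible solution that sends all of each point $j$ to a single *home* $a(j)$. Any integral solution becomes an assignment if we split each point into copies, one for each edge it uses. The copies keep all the edges of the point, so the optimal value is unchanged.

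Fix an assignment $x$ and edge costs $\beta$. As in [14], a vector $g\in\mathbb R^k$ is called a *splitter*. Its $i$-th region contains the points $j$ for which $\beta_{ij}-g_i$ is minimal over $A_j$. Define

$$d_{ij}(g)=(\beta_{a(j)j}-g_{a(j)})-(\beta_{ij}-g_i),\qquad D_j(g)=\omega_j\max_{i\in A_j}d_{ij}(g)\ge0.$$

Thus $D_j(g)$ measures how far $j$ lies outside the region of its home. We write $D_B=\sum_{j\in B}D_j$ and $D=D_S$, and similarly for other families of functions. For an edge set $E$, let $D^E_j$ be $D_j$ with the maximum restricted to the home edge and the edges in $E$. By (2), every feasible $y$ and every $g$ satisfy

$$\sum_{i,j}y_{ij}d_{ij}(g)=\beta(x)-\beta(y).\tag{3}$$

A *term* is a function of the form

$$g\mapsto w\max\Bigl(0,\ \max_{i\in A}(g_i-g_a-c_i)\Bigr),\qquad w>0,\quad a\notin A.$$

Its *size* is $1+|A|$. For example, $D_j$ is a term of size $k_j$.

A sum $H$ of terms is represented by a network on the nodes $1,\dots,k$, with one further node $v$ for each term. The term has an entry arc $(a,v)$ and exit arcs $(v,i)$ for $i\in A$. These arcs have capacity $w$, and the path $a\to v\to i$ costs $c_i$. The number of arcs is the total size of the terms, which we call the size of $H$.

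We denote capacities by $u_e$ and arc costs by $c_e$. The *gain* of a circulation is the negative of its cost. For node potentials $\pi$, let $r_e=c_e+\pi(\mathrm{tail}\ e)-\pi(\mathrm{head}\ e)$ and $r_e^-=\max(0,-r_e)$.

**Lemma 1.** *If $g$ is the restriction of $\pi$ to $1,\dots,k$, then $H(g)\le\sum_eu_er_e^-$. The maximum gain of a feasible circulation is $\min_gH(g)$. In particular, $\min_gD(g)=\beta(x)-\min_y\beta(y)$.*

*Proof.* The reduced costs on $a\to v\to i$ sum to $c_i+g_a-g_i$, which gives the first statement. A feasible circulation sends amounts $f_i\ge0$ along the paths of a term, with $\sum f_i\le w$. By conservation, its gain is the sum of $f_i(g_i-g_a-c_i)$ over all paths of all terms, and this is at most $H(g)$. By linear programming duality, the maximum gain is $\min_\pi\sum_eu_er_e^-\ge\min H$. Finally, the feasible circulations in the network of $D$ are exactly the ways to change $x$ into a feasible solution. □

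We use a RAM with words of logarithmic length, on which a random word takes unit time. From Section 3 on, $m$ will be a power of two. A number is *short* if, for a constant $C$, it is a multiple of $m^{-C}$ of absolute value at most $m^C$. We need two known results for networks of size $m^{O(1)}$.

**Theorem 2** ([1, 2, 7]). *In a network with $s$ nodes and arcs and short data, a minimum-cost circulation can be found in $s\,m^{o(1)}$ expected time. It is integral if the capacities are. In the same time one can find either a negative cycle or the distances from a given node.*

The second result is the min-ratio cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg. We state it with quality $q$, step size $q^2/8$ and accuracy $q/8$.

**Theorem 3** ([6, Section 3]). *For some $q=m^{-o(1)}$ with $q\le1/8$, a deterministic data structure maintains a circulation $f$, initially zero and not subject to capacities. Each arc has a length $\ell_e>0$ and a gradient $\gamma_e$, where $\ell_e,1/\ell_e,|\gamma_e|\le m^{O(1)}$. Arcs can be inserted with zero flow. The operation* Step *does one of the following.*

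- *It certifies that $\gamma^Tz\ge-\frac18\sum_e\ell_e|z_e|$ for every circulation $z$.*
- *It adds to $f$ a circulation $z$ with $\gamma^Tz=-q^2/8$ and $\sum_e\ell_e|z_e|\le q/8$, and reports some arcs with their flows. The lengths and gradients of these arcs may then be changed.*

*After each operation, every $f_e$ is within $q/(8\ell_e)$ of its last reported value, which is initially zero. With at most $s$ nodes, insertions and steps, the total time, including reports and changes, is $s\,m^{o(1)}$.*

As in [6], this structure works with polylogarithmic precision, whose cost is absorbed in $m^{o(1)}$.

## 3 Scaling method

Our main theorem is the following.

**Theorem 4.** *Fix $\varepsilon,c>0$. Consider an instance with $k$ demand points and at most $m$ edges, whose supplies, demands and costs are integers of absolute value at most $(m+k)^c$. A Las Vegas algorithm finds an integral optimal solution, or detects infeasibility, in $O(m+k^{2+\varepsilon})$ expected time. It also finds a short integral splitter $g$ such that every edge $(i,j)$ used by the solution minimizes $\alpha_{ij}-g_i$ over $A_j$.*

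In this section we reduce the theorem to a statement about one phase.

We may assume that every point has an edge. The northwest corner rule, applied without regard to the sets $A_j$, gives an integral solution with fewer than $n+k$ positive entries. We add its inadmissible pairs as edges of cost $2W\max|\alpha_{ij}|+1$. An integral optimal solution uses such an edge only if the original instance is infeasible. Splitting now gives an assignment, and increases the number of points by less than $k$.

Redefine $m$ as the least power of two that is at least $8(m+k^{2+\varepsilon})$. We assume that $m$ exceeds a suitable constant, since smaller instances can be solved by any method. Let $\eta$ be the power of two with $\eta^{-1}\le(m/k^2)^{1/400}<2\eta^{-1}$. Then

$$k^2\le\eta^{400}m,\qquad \eta=m^{-\Theta(1)}.\tag{4}$$

In particular, $\eta\,m^{1+o(1)}=o(m)$. Write $\mathrm{gap}(x)=\alpha(x)-\min_y\alpha(y)$.

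**Proposition 5.** *Let $x$ be an assignment with $\|S\|\le m$, and let $\Gamma$ be a power of two with $1\le\Gamma\le m^{O(1)}$. A procedure* Phase$(x,\Gamma)$ *returns a new assignment in $O(m)$ expected time, and increases the number of points by less than $k$. If $\mathrm{gap}(x)\le\Gamma$, then the new gap is at most $16\eta\Gamma$ with probability $1-o(1)$.*

The proof is given in Section 5. The whole algorithm is as follows.

**Procedure Hitchcock**

```
1.   x := the initial assignment;
     Γ := a polynomially bounded power of two, at least max(1, gap(x));
2.   while Γ ≥ 1
2.1.     x := Phase(x, Γ);
2.2.     Γ := 16ηΓ;
3.   if x is optimal, merge the copies and return; else go to 1;
```

*Proof of Theorem 4.* By (4), the loop runs $O(1)$ times. Splitting therefore adds $O(k^2)=o(m)$ edges, so $\|S\|\le m$ throughout. With probability $1-o(1)$ the final gap is less than 1. It is then zero, because it is an integer.

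For Step 3, form a graph on $1,\dots,k$. The arc $(a,b)$ has length $\min(\alpha_{bj}-\alpha_{aj})$, taken over the points with home $a$ and $b\in A_j$. A negative cycle shows that $x$ is not optimal. Otherwise, let $g$ be the distances from a new node joined to all others by arcs of length zero. Every point lies in the region of its home, so $x$ is optimal by (3). This test takes $O(m)+k^2m^{o(1)}=O(m)$ expected time, and the expected number of trials is $O(1)$. □

## 4 Guarded minimization

We wish to minimize a small sum of terms $H$ while keeping $D_j(g)\le Mk_j$ for all points $j$ of a set $O$. We may exempt a few points from this requirement by *opening* them, which adds their terms $D_j$ to the objective. The other points of $O$ are *closed*.

Let $\hat\omega_j$ be the power of two in $[\omega_j,2\omega_j)$, and put $s_j=k_j/\hat\omega_j$. Then

$$k_j/2<\omega_js_j\le k_j.\tag{5}$$

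For each ordered pair $a\ne b$, we keep a heap of the closed points with home $a$ and $b\in A_j$. The key of $j$ is $\beta_{bj}-\beta_{aj}+Ms_j$. The heaps are built in $O(m)$ time. They can be reused by successive calls that have the same $M$.

**Lemma 6.** *Let $H$ have size $m_0$, and let $M,\Lambda>0$ and $0<\xi\le1$. Suppose that all data are short and that the heaps for $O$ are given. Put*

$$h=\frac{48\Lambda}{\xi M},\qquad m_1=m_0+2k^2+3h.$$

*In $m_1\xi^{-1}m^{o(1)}$ expected time, a procedure* Guard *returns a set $B\subseteq O$ with $\|B\|\le h$, a set $E$ of at most $k^2+h$ edges, and a short splitter $g$. It leaves the heaps for $O\setminus B$. If $\min(H+D_O)\le\Lambda$, then*

(a) *$D_j(g)\le Mk_j$ for all $j\in O\setminus B$;*

(b) *$(H+D_B)(g)\le(H+D_B+\xi D^E)(g')+\xi\Lambda$ for every $g'\in\mathbb R^k$.*

*The constant in the shortness of $g$ depends only on the constants of the input.*

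*Proof.* When a point $j$ reaches the top of the heap $(a,b)$, we call $(b,j)$ a *guard edge* and put it into $E$. Each point with a guard edge has a *reserve* in the network. This is the network of the term $\xi D_j^E$, with a *surcharge* of $Ms_j/2$ added to the cost of every arc. Its arcs have capacity $\xi\omega_j$. A new guard edge requires at most two new arcs, and new nodes are taken from a pool of $O(m_1)$ isolated nodes.

Let $\mu$ be the largest power of two not exceeding $\xi\Lambda/(m_1\log^2m)$. Let $\delta\le1/4$ be a short positive number, to be fixed below. Define

$$\psi(t)=\begin{cases}-\ln t&(t\ge\delta),\\ 1-\ln\delta-t/\delta&(t<\delta),\end{cases}\qquad 
\Phi=\sum_e\Bigl(c_ef_e+\mu\psi\bigl(\tfrac{f_e}{u_e}\bigr)+\mu\psi\bigl(1-\tfrac{f_e}{u_e}\bigr)\Bigr).$$

Put $\sigma_e=1/\max(f_e,\delta u_e)$ and $\sigma'_e=1/\max(u_e-f_e,\delta u_e)$. Then $\partial\Phi/\partial f_e=c_e-\mu\sigma_e+\mu\sigma_e'$. A bar denotes evaluation at the last reported flow. We apply Theorem 3 with

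$$\ell_e=\bar\sigma_e+\bar\sigma_e',\qquad \gamma_e=c_e/\mu-\bar\sigma_e+\bar\sigma'_e.$$

Since $1/u_e\le\ell_e\le2/(\delta u_e)$, these values satisfy its bounds.

**Procedure Guard**

```
1.     insert the network of H and the initial reserves;  B := ∅;
2.     while Step changes the circulation
2.1.       for each reported arc e
2.1.1.         if e is in the reserve of a closed point j and f_e > u_e/4
                   remove the surcharge of e;
                   add j to B and insert the network of D_j;
                   delete j from its heaps and add the new guard edges;
2.1.2.         recompute the length and gradient of e;
3.     compute potentials as described below and return B, E, g;
```

The procedure gives up if an opening would make $\|B\|>h$, or if more than $48\Lambda/(\mu q^2)$ steps change the circulation. It then returns the current sets and $g=0$. Opening $j$ creates at most $k_j$ guard edges. Hence the network has at most $m_1$ arcs, and the bounds on size and time follow. From now on assume $\min(H+D_O)\le\Lambda$.

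*A lower bound on $\Phi$.* Let $V$ be the maximum gain of the current network. Surcharges are nonnegative, so Lemma 1 gives

$$V\le\min(H+D_B+\xi D^E)\le2\Lambda.\tag{6}$$

The circulation $f$ may violate the capacities. Let $\nu=\sum_e\operatorname{dist}(f_e/u_e,[0,1])$. Take optimal potentials that are distances in the residual network of an optimal circulation. Their reduced costs satisfy $u_e|r_e|\le K$, for a bound $K=m^{O(1)}$ known in advance. Since $c^Tf=\sum_er_ef_e$ and $\sum_eu_er_e^-=V$, we have

$$c^Tf\ge-V-K\nu.\tag{7}$$

The definition of $\psi$ gives $\psi(t)+\psi(1-t)\ge\operatorname{dist}(t,[0,1])/(2\delta)$. Choose $\delta$ so that $\mu/(2\delta)\ge7K/\xi$. Then

$$\Phi\ge-2\Lambda+6K\nu/\xi.\tag{8}$$

*The changes of $\Phi$.* We start with $\Phi=0$ on the empty network. An insertion raises $\Phi$ by $\mu(1-\ln\delta)=O(\mu\log m)$. All insertions together raise it by at most $\Lambda$.

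Along a step, $f_e$ stays within $q/(4\ell_e)$ of its last reported value. Both $1/\sigma_e$ and $1/\sigma_e'$ are 1-Lipschitz in $f_e$. Thus $\sigma_e$ and $\sigma_e'$ stay within a factor $1\pm q/2$ of their barred values, and $\partial\Phi/\partial f_e$ stays within $\mu q\ell_e/2$ of $\mu\gamma_e$. The step therefore lowers $\Phi$ by at least

$$\mu\Bigl(\frac{q^2}8-\frac q2\cdot\frac q8\Bigr)=\frac{\mu q^2}{16}.$$

When $j$ is opened, removing the surcharge lowers $\Phi$ by at least $(\xi\omega_j/4)(Ms_j/2)\ge\xi Mk_j/16$.

By (8), the sum of all decreases is at most $3\Lambda$. So neither limit is exceeded, and the procedure does not give up. Moreover $\Phi\le\Lambda$, so (8) gives $K\nu\le\xi\Lambda/2$.

*The potentials.* When the loop ends, give each arc $e$ the weight $\mu(\gamma_e+\ell_e/8)$ and its reverse the weight $\mu(-\gamma_e+\ell_e/8)$. By the certificate of Step, there is no negative cycle. Round the weights up to multiples of a fixed short unit that is at most $\mu\ell_e/8$ for every $e$. Let $\pi$ be the distances from a new node joined to all others by arcs of weight zero. They are short and are found by Theorem 2. Their reduced costs satisfy

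$$|r_e-\mu(\bar\sigma_e-\bar\sigma'_e)|\le\frac\mu4(\bar\sigma_e+\bar\sigma'_e).\tag{9}$$

Let $g$ be the restriction of $\pi$ to $1,\dots,k$.

*Proof of* (a). An arc in the reserve of a closed point has last reported flow at most $u_e/4$. Hence $\bar\sigma_e\ge3\bar\sigma_e'$, and $r_e\ge0$ by (9). For a nonempty heap $(a,b)$, the reserve path of its top point has cost equal to the least key. So $g_b-g_a$ is at most every key in that heap. This means $d_{bj}(g)\le Ms_j$ for every edge of a closed point, and (a) follows from (5).

*Proof of* (b). By (9), $-2\mu\sigma_e'\le r_e\le2\mu\sigma_e$. If $r_e\ge0$, then $r_ef_e\le2\mu$. If $r_e<0$, then $r_e^-(u_e-f_e)\le2\mu$. In both cases $r_ef_e+u_er_e^-\le2\mu$. Summing over the arcs and using Lemma 1 and (7), we get

$$(H+D_B)(g)\le\sum_eu_er_e^-\le-c^Tf+2\mu m_1\le V+\xi\Lambda.$$

Now (6) gives (b). □

## 5 Randomized algorithm for a phase

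A phase perturbs the costs, finds a nearly optimal splitter, and then solves a small flow problem. The running times below hold for any assignment $x$. For the guarantees on the error we assume $\mathrm{gap}(x)\le\Gamma$.

### Perturbing the costs

For each edge, independently draw $Y$ with $\Pr(Y=t)=2^{-t-1}$ for $t\ge0$, and $U$ uniform in $\{0,\dots,\eta^{-6}-1\}$. Put

$$Z_{ij}=\eta^{-6}Y+U,\qquad \tau=\eta^8\Gamma/m,\qquad \beta_{ij}=\alpha_{ij}-\tau s_jZ_{ij}.$$

This takes $O(m)$ expected time. With probability at least $1-1/m$, all $Z_{ij}$ are at most $\eta^{-7}$. If this fails, the phase returns $x$. Otherwise the costs $\beta$ are short, and by (5),

$$0\le\alpha(y)-\beta(y)\le\eta\Gamma\quad\text{for every feasible }y.\tag{10}$$

From now on $d_{ij}$ and $D_j$ refer to $\beta$. Let $\Delta=\min D$. By Lemma 1 and (10), $\Delta\le2\Gamma$.

The splitters computed in Lemma 8 below are short, with a constant that does not depend on the random choices. They therefore belong to a fixed set $\mathcal G$ of $m^{O(k)}$ vectors.

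Call a point $j$ *ambiguous* for $g$ if it has at least two edges and its two smallest values $\beta_{ij}-g_i$ differ by less than $\tau s_j$.

**Lemma 7.** *With probability $1-o(1)$, for every $g\in\mathcal G$ the set $N$ of ambiguous points has $\|N\|\le2\eta^6m$.*

*Proof.* Let $z\ge0$ be an integer and $t=\lfloor\eta^6z\rfloor$. Then

$$\Pr(Z_{ij}=z)=\eta^62^{-t-1}=\eta^6\Pr(Y>t)\le\eta^6\Pr(Z_{ij}\ge z).$$

Fix $g$ and $j$. Say that $i$ *wins* if it is the first index that minimizes $\beta_{ij}-g_i$. Given all the other variables, $i$ wins exactly when $Z_{ij}\ge z$, for some integer $z\ge0$. If $Z_{ij}\ge z+1$, then $j$ is not ambiguous. Hence

$$\Pr(i\text{ wins and }j\text{ is ambiguous})\le\eta^6\Pr(i\text{ wins}).$$

Summing over $i$ shows that $j$ is ambiguous with probability at most $\eta^6$.

These events are independent for different points, and $\sum_jk_j^2\le km$. Hoeffding's inequality gives $\Pr(\|N\|>2\eta^6m)\le\exp(-2\eta^{12}m/k)$. By (4), a union bound over $\mathcal G$ completes the proof. □

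### Finding a splitter

**Lemma 8.** *For any $\beta$ accepted above, we can find in $O(m)$ expected time a splitter $g\in\mathcal G$ that satisfies $D(g)\le\Delta+\eta^{14}\Gamma$ with probability $1-o(1)$.*

*Proof.* Put $\zeta=\eta^{15}$ and $O_1=S$. For $t=1,\dots,1/\zeta$, choose $R_t\subseteq O_t$ by taking each point independently with probability $\zeta^4$. Call Guard on $O_t$ with

$$H_t=D_{S\setminus O_t}+\zeta^{-4}D_{R_t},\qquad M=\frac{\Gamma}{\zeta^8m},\qquad \xi=\zeta^2,\qquad \Lambda=\frac{4\Gamma}{\zeta}.$$

It returns $B_t$ and $g_t$, and we set $O_{t+1}=O_t\setminus B_t$. The output is $g_t$ for a uniformly random $t$.

Here $h=192\zeta^5m$, so each $H_t$ has expected size $O(\zeta^4m)$. The samples are generated by geometric skips [5], without scanning $S$. The heaps are built once. All rounds together then take $\zeta m^{1+o(1)}=o(m)$ expected time.

Fix a minimizer $g^*$ of $D$, and condition on the rounds before $t$. The variable $X_t=\zeta^{-4}D_{R_t}(g^*)$ has mean $\bar X_t=D_{O_t}(g^*)\le2\Gamma$. Let $C_j=\min(D_j,Mk_j)$. Call round $t$ *good* if $X_t\le2\Gamma/\zeta$ and

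$$C_{O_t}(g')\le\zeta^{-4}C_{R_t}(g')+\zeta\Gamma\quad\text{for all }g'\in\mathcal G.\tag{11}$$

The first condition fails with probability at most $\zeta$, by Markov's inequality. For a fixed $g'$, Hoeffding's inequality shows that (11) fails with probability at most

$$\exp\Bigl(-\frac{2\zeta^{10}\Gamma^2}{M^2km}\Bigr)=\exp(-2\zeta^{26}m/k)\le\exp(-2k\eta^{-10}).$$

By a union bound over $\mathcal G$, the round is good with probability at least $1-2\zeta$.

In a good round, $\min(H_t+D_{O_t})\le\Delta+X_t\le\Lambda$, so Lemma 6 applies. By (a) and (11),

$$D(g_t)\le(D_{S\setminus O_t}+D_{B_t}+C_{O_t})(g_t)\le(H_t+D_{B_t})(g_t)+\zeta\Gamma.$$

Apply (b) with $g'=g^*$. Since $H_t(g^*)=\Delta+X_t-\bar X_t$ and $\xi(\Delta+\Lambda)\le5\zeta\Gamma$, we obtain

$$0\le D(g_t)-\Delta\le D_{B_t}(g^*)+X_t-\bar X_t+6\zeta\Gamma.\tag{12}$$

Let $I_t$ be the indicator of a good round. Since $X_t\ge0$,

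$$\mathrm E[I_t(X_t-\bar X_t)]=\mathrm E[(1-I_t)(\bar X_t-X_t)]\le4\zeta\Gamma.$$

The sets $B_t$ are disjoint, so $\sum_tD_{B_t}(g^*)\le2\Gamma$. Multiplying (12) by $I_t$ and averaging over $t$ gives $\mathrm E[I_t(D(g_t)-\Delta)]\le12\zeta\Gamma$ for the random $t$. By Markov's inequality, the output fails with probability at most $12\eta+2\zeta$. □

### Reducing the problem

Let $g$ be the splitter of Lemma 8. In one pass we find for each point an index $b(j)$ that maximizes $d_{ij}(g)$. Let $d_j=D_j(g)/\omega_j$ be this maximum. Round it down to its $1+\log_2(1/\eta)$ leading bits, which takes constant time by table lookup. The result $\tilde d_j$ satisfies $(1-\eta)d_j\le\tilde d_j\le d_j$. Define

$$P_j(g')=\omega_j\max\bigl(0,\ \tilde d_j+(g'_{b(j)}-g_{b(j)})-(g'_{a(j)}-g_{a(j)})\bigr).$$

This function is zero if $b(j)=a(j)$. Otherwise it is the term for moving $j$ to $b(j)$, with the cost of the move rounded up. In both cases,

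$$\omega_j\max(0,d_{b(j)j}(g'))-\eta D_j(g)\le P_j(g')\le\omega_j\max(0,d_{b(j)j}(g')).\tag{13}$$

Points with the same triple $(a(j),b(j),\tilde d_j)$ form a *bundle*, and their terms add up to a single term. There are $O(k^2\eta^{-1}\log m)$ possible triples. So all bundles can be formed in an array in $O(m)$ time, and a point can be removed from its bundle in constant time.

Start again with $O_1=S$. For $t=1,\dots,1/\eta$, call Guard on $O_t$ with

$$H_t=D_{S\setminus O_t}+P_{O_t},\qquad M=\frac{\Gamma}{\eta^5m},\qquad\xi=\eta,\qquad\Lambda=4\Gamma,$$

where $P_{O_t}$ is represented by bundles. The call returns $B_t,E_t,g_t$, and we set $O_{t+1}=O_t\setminus B_t$. Now $h=192\eta^4m$, so each $H_t$ has size $O(\eta^3m)$. After the heaps are built, all rounds together take $\eta m^{1+o(1)}=o(m)$ expected time.

Let $B=\bigcup_tB_t$ and $E=\bigcup_tE_t$. Define $F=\sum_jF_j$, where

$$F_j=\begin{cases}D_j&\text{if }j\in B,\\ D_j^{E\cup\{(b(j),j)\}}&\text{if }j\notin B\text{ and }j\text{ has an edge in }E,\\ P_j&\text{otherwise.}\end{cases}$$

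With the terms of the third kind bundled, $F$ has size $O(\eta^3m)$. For every $j$ we have $P_j\le F_j\le D_j$ and $D^E_j\le F_j$.

**Lemma 9.** *If the conclusions of Lemmas 7 and 8 hold, then $\min F\ge\Delta-15\eta\Gamma$.*

*Proof.* Let $y^*$ be optimal for $\beta$. Let $\phi_j=1-y^*_{b(j)j}/\omega_j$ be the fraction of $j$ that $y^*$ does not send to $b(j)$. By (3),

$$D(g)-\Delta=\sum_{i,j}y^*_{ij}\,(d_j-d_{ij}(g)).$$

All summands are nonnegative. A point that is not ambiguous contributes at least $\phi_j\omega_j\tau s_j\ge\phi_jk_j\tau/2$. Therefore

$$\sum_j\phi_jk_j\le2\eta^6m+2\eta^{14}\Gamma/\tau=4\eta^6m.\tag{14}$$

Since $H_t+D_{O_t}\le2D$ and $2\Delta\le\Lambda$, Lemma 6 applies in every round. For $j\in O_{t+1}$, part (a) and (13) give

$$\sum_iy^*_{ij}d_{ij}(g_t)\le P_j(g_t)+\eta D_j(g)+\phi_jMk_j.$$

For every other point, the left side is at most $D_j(g_t)$. Sum over all points, and use (3), (14) and $D(g)\le3\Gamma$. This gives

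$$\Delta\le(H_t+D_{B_t})(g_t)+7\eta\Gamma.$$

We have $H_t\le F$ and $D^{E_t}\le F$. So by part (b), every $g'$ satisfies

$$\Delta-11\eta\Gamma\le(1+\eta)F(g')+D_{B_t}(g').$$

Average over the $1/\eta$ rounds. Since $\sum_tD_{B_t}=D_B\le F$, we get $\Delta-11\eta\Gamma\le(1+2\eta)F(g')$. The lemma follows because $\min F\le\Delta\le2\Gamma$. □

*Proof of Proposition 5.* The network of $F$ has integral capacities. By Theorem 2, we find an integral circulation of gain $\min F$ in $o(m)$ expected time. Each unit that passes through the term of a point moves one unit of that point from its home to the head of the exit arc. The flow through a bundle is distributed among its members in turn, so that at most one member is moved only in part.

By conservation, the result $y$ is feasible. The costs in the bundles were rounded up, so $\beta(y)\le\beta(x)-\min F$. By Lemmas 7–9, with probability $1-o(1)$ the solution $y$ is within $15\eta\Gamma$ of the optimum for $\beta$. Then (10) gives $\mathrm{gap}(y)\le16\eta\Gamma$.

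It remains to make $y$ an assignment. The points that use more than one edge use $O(\eta^3m)$ edges in total. Insert these edges one by one into a dynamic forest [12]. Whenever a cycle closes, push flow around it in a direction that does not increase $\alpha(y)$, until some edge becomes empty. This takes $O(\eta^3m\log m)=o(m)$ time and preserves integrality.

If $s$ points still use more than one edge, their edges form a forest on at most $s+k$ nodes. Splitting them therefore increases the number of points by less than $k$. □

This completes the proof of Theorem 4. Finally, we allow long costs, by cost scaling with the deletion of edges in the manner of Tardos [13].

**Theorem 10.** *Let the supplies and demands be as in Theorem 4, and let each cost be an integer of $L\le(m+k)^{O(1)}$ words. A Las Vegas algorithm solves the problem in $O(L(m+k^{2+\varepsilon}))$ expected time. In particular, the standard problem takes $O(Lnk)$ expected time if $n\ge k^{1+\varepsilon}$.*

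*Proof.* Redefine $m$ as in Section 3. By adding a constant, assume $0\le\alpha_{ij}<m^T$ with $T=O(L)$. After step $t$ we maintain two properties.

- The surviving edges contain the support of every integral optimal solution.
- Each surviving edge has an integer $0\le\rho_{ij}<W$ that differs from $\lfloor\alpha_{ij}/m^{T-t}\rfloor$ by a constant depending on $i$ plus a constant depending on $j$.

Initially $t=0$ and $\rho=0$. In step $t$, let $\rho'_{ij}$ be $m\rho_{ij}$ plus the next base-$m$ digit of $\alpha_{ij}$. Apply Theorem 4 to the costs $\rho'$ on the surviving edges. Infeasibility is detected in the first step. Otherwise we obtain a solution $x$ and a splitter $g$, and we set

$$\rho_{ij}=\rho'_{ij}-g_i-\min_{i'}(\rho'_{i'j}-g_{i'}),$$

where the minimum is over the surviving edges of $j$. Then $\rho\ge0$ and $\rho(x)=0$.

For a feasible $y$ on the surviving edges, $\alpha(y)/m^{T-t}$ lies in $[\rho(y),\rho(y)+W)$, up to an additive constant independent of $y$. An integral solution that uses an edge with $\rho_{ij}\ge W$ is therefore strictly worse than $x$. Deleting these edges restores both properties. In step $T$ no digits remain, so $x$ is optimal. Each step takes $O(m)$ expected time. □
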